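# Attainable improvements and lower bounds for the overshoot of switched impulsive systems with mode-constrained switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vallarella, Mancilla-Aguilar and Haimovich obtained an explicit overshoot and decay rate for the strong exponential stability of switched impulsive systems whose mode changes follow a graph. Their overshoot can grow exponentially with the number $N$ of modes. We study how far it can be reduced. Suppose first that timing constraints are placed only on the impulses within each mode. The best constant in their Lyapunov estimate is then the value of a prize-collecting travelling salesman problem. On a logarithmic scale, a linear program of polynomial size always removes at least $1/17$ of the excess over this constant. In the opposite direction, we construct scalar linear systems with overshoot at most $e^5$ for which Lyapunov functions of degree $d$ in the dwell-time timers certify, at the optimal decay rate, only $e^{\Omega(N/d)}$. Under the exponential time hypothesis we obtain a similar, tight, trade-off for general algorithms. Finally, when switching dwell times and group activation times are also constrained, it is NP-hard to distinguish scalar systems for which their overshoot is exact, and almost exponentially large, from those whose overshoot is below $6$.

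## 1. Introduction

A switched impulsive system moves among finitely many modes, and its state may jump both when the mode changes and while it stays the same. An exponential bound on the state is called *strong* if it decays with the number of jumps as well as with time. Decay in time alone need not survive perturbations (Haimovich and Mancilla-Aguilar, 2020). A strong bound has two constants, the decay rate and the overshoot, and both matter. For example, the perturbation margin of Mancilla-Aguilar and Haimovich (2022) is inversely proportional to the overshoot.

Such bounds are usually derived from multiple Lyapunov functions together with direct or reverse average dwell-time (ADT) constraints (Hespanha et al., 2008; Zhao et al., 2012), possibly on a transition graph (Kundu and Chatterjee, 2016). Vallarella et al. (2023), hereafter VMH, give each mode its own ADT constraint on impulses and compute both constants explicitly. Their overshoot contains one factor per mode, as though a trajectory could exhaust every chatter bound without paying for the switchings in between.

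The converse theorems of Della Rossa and Tanwani (2024) and Ahmed et al. (2024) address the existence of Lyapunov functions. The lower bounds of Tsitsiklis and Blondel (1997) and Ahmadi and Jungers (2016) address the growth rate and stability of matrix products. We know of no earlier lower bound for the overshoot in the situation where the system is scalar and its optimal rate is already known.

We write the overshoot as a fixed multiple of $e^{C/m}$, where $m$ is the order of the Lyapunov functions, and study the least valid constant $C^*$. Results 1–4 assume that only the impulses within each mode have timing constraints.

1. $C^*$ is the value of a prize-collecting walk problem (Theorem 3.1).
2. A linear program always removes a fixed fraction of the excess of the VMH constant over $C^*$. Its worst-case fraction lies between $1/(\alpha+2)$ and $1/\alpha$, where $\alpha\le15$ is the integrality ratio of the asymmetric travelling salesman path problem (Theorem 3.2).
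3. On suitable scalar systems with $C^*\le10$, Lyapunov functions of degree $d$ in the ADT timers give either $C=\Omega(N/d)$ or a loss $\Omega(1/d)$ in the rate. This is unconditional (Theorem 3.5).
4. Under the exponential time hypothesis, the same holds for algorithms with running time $2^{O(L)}$, with $L$ in place of $d$ and $\log_2N\le L=o(N)$. Both alternatives are attained (Theorems 3.3 and 3.6).
5. With all the constraints that VMH allow, their constant cannot in general be lowered in polynomial time at the optimal rate, even when $C^*\le7/2$, unless $\mathrm P=\mathrm{NP}$ (Theorem 3.7).

Section 2 fixes the setting and states the results we borrow. Section 3 contains the theorems, Section 4 an example and Section 5 the conclusions. One lemma is proved in the appendix.

## 2. Preliminaries

### 2.1. Notation

We put $a^+=\max\{a,0\}$ and $a/\infty=0$. A walk $\omega$ in a digraph may repeat vertices and may consist of a single vertex. For arc weights $w$, the sum $w(\omega)$ counts arcs with multiplicity. For vertex weights $p$, the sum $p(\omega)$ counts each visited vertex *once*.

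### 2.2. Switched impulsive systems

The *jump graph* has vertex set $\mathcal I=\{1,\dots,N\}$ and a set $\mathcal J_{\ne}$ of arcs between distinct modes. A switching signal $\nu$ is right-continuous and piecewise constant, and switches only along arcs. A set $\mu$ contains further impulse times, at which $\nu$ does not switch. Switchings and these impulses are called events, and event times have no finite accumulation point. The system is

$$\dot x=f_{\nu(t)}(x)\ \text{ between events},\qquad x(t)=g_{\nu(t^-),\nu(t)}(x(t^-))\ \text{ at events}.$$

The $f_i$ are locally Lipschitz, and all maps vanish at the origin.

On the interval $(t_0,t]$, let $n(t,t_0)$ count all events, $n_\nu(t,t_0)$ the switchings, and $n(i,t,t_0)$ the times of $\mu$ at which mode $i$ is active. Let $t_a(i,t,t_0)$ be the time spent in mode $i$.

**Assumption 2.1.** There are $C^1$ functions $V_i$, constants $\bar\lambda(i)\in\mathbb R$, positive constants $\underline K_i,\bar K_i,\bar r(i,j)$, and $m\in\mathbb N$ such that

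$$\underline K_i|\xi|^m\le V_i(\xi)\le\bar K_i|\xi|^m,\qquad \nabla V_i\,f_i\le\bar\lambda(i)V_i,\qquad V_j\circ g_{i,j}\le\bar r(i,j)V_i .$$

The last inequality is required for $(i,j)\in\mathcal J_{\ne}$ and for $i=j$.

Each mode has a chatter bound $N_0^i$ and a time $T_J^i\in(0,\infty]$. For all $t\ge t_0\ge0$ we require

$$\begin{aligned}n(i,t,t_0)&\le N_0^i+t_a(i,t,t_0)/T_J^i, &&N_0^i\ge1, &&\text{if }\bar r(i,i)\ge1\ \text{(direct type)},\\ n(i,t,t_0)&\ge N_0^i+t_a(i,t,t_0)/T_J^i, &&N_0^i\le-1, &&\text{if }\bar r(i,i)<1\ \text{(reverse type)}.\end{aligned}\tag{1}$$

These are Assumptions 2.4 and 3.1 of VMH. Except in Section 3.6, $\Lambda$ is the set of all pairs $(\nu,\mu)$ that satisfy (1).

### 2.3. Stability definitions and bounds on trajectories

The family is *strongly globally uniformly exponentially stable* (S-GUES), with overshoot $K$ and rate $\lambda>0$, if all solutions for all $(\nu,\mu)\in\Lambda$ satisfy

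$$|x(t)|\le K|x(t_0)|e^{-\lambda(t-t_0+n(t,t_0))},\qquad t\ge t_0\ge0 .$$

Fix $\lambda_0>0$ and define

$$\gamma_i=\bar\lambda(i)+\lambda_0,\qquad \rho_i=\ln\bar r(i,i)+\lambda_0,\qquad w_{ij}=-\ln\bar r(i,j)-\lambda_0 .$$

If $\omega$ is the walk followed by $\nu$ on $[t_0,t]$, put

$$G_i(t,t_0)=\gamma_it_a(i,t,t_0)+\rho_in(i,t,t_0),\qquad G(t,t_0)=\sum_iG_i(t,t_0)-w(\omega).$$

Assumption 2.1 gives

$$V_{\nu(t)}(x(t))\le e^{G(t,t_0)-\lambda_0(t-t_0+n(t,t_0))}\,V_{\nu(t_0)}(x(t_0)).\tag{2}$$

Let $C^*=C^*(\lambda_0)$ be the supremum of $G$ over $\Lambda$ and over all intervals. Every $C\ge C^*$ yields S-GUES with

$$K=e^{C/m}\Big(\frac{\max_i\bar K_i}{\min_i\underline K_i}\Big)^{1/m},\qquad\lambda=\frac{\lambda_0}m .$$

Thus $C^*$ is the best constant in Lemma 2.5 of VMH. For scalar linear systems we always take $V_i=x^2$ with the exact $\bar\lambda$ and $\bar r$. Then (2) is an equality, and the least overshoot at rate $\lambda_0/2$ is exactly $e^{C^*/2}$.

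The *prize* of mode $i$ is

$$p_i=\sup\{\gamma_i\tau+\rho_ih:\ \tau\ge0,\ h\in\mathbb N_0,\ (t_a,n)=(\tau,h)\text{ satisfies (1)}\}\ \ge0 .$$

It is finite exactly when $\gamma_i+\rho_i/T_J^i\le0$ and, for the reverse type, also $\rho_i\le0$. It is then attained with $h\in\{\lfloor N_0^i\rfloor,\lceil N_0^i\rceil\}$ for the direct type, and with $h=0$ for the reverse type.

When working with $\Lambda$, we assume that all prizes are finite and that no closed walk has negative weight. Otherwise $C^*=\infty$, as one sees by staying in one mode or by running quickly around a cycle many times. Define

$$H=\max_\omega\big(-w(\omega)\big),\qquad C_{\rm sep}=H+\sum_ip_i .$$

This is the constant obtained by bounding the switchings and each mode separately.

### 2.4. The explicit bound of VMH

Let $R(L)$ be the largest product of the $\bar r(i,j)$ along a walk with $L$ arcs. Put $R(0)=1$, $\hat R=\max_{0\le l<L}R(l)$ and $\sigma=\ln R(L)/L$, and choose coefficients $c_s,c_i\ge0$. VMH allow two further kinds of constraint.

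- **Switchings.** If $R(L)\ge1$, they require $n_\nu\le\bar N_0+(t-t_0)/T_S$ and put $N_S=c_s\bar N_0$. If $R(L)<1$, they require $n_\nu\ge\underline N_0+(t-t_0)/T_S$ with $\underline N_0\le-1$ and put $N_S=c_s\underline N_0-L$.
- **Activation times.** The modes are partitioned into groups $\mathcal I_j$. The time spent in $\mathcal I_j$ is at most $T_a^j+N_a^j(t-t_0)$ if $\bar\lambda(i)+\ln\bar r(i,i)/T_J^i$ is nonnegative on the group, and at least this amount if it is negative.

Let $\hat\lambda_j=\max_{i\in\mathcal I_j}\{\bar\lambda(i)+c_i\ln\bar r(i,i)/T_J^i\}$. We use their Theorem 3.10 only when no $\bar r(i,i)$ equals $1$. It then gives

$$\begin{aligned}\lambda_0&=-\max\Big\{\sum_jN_a^j\hat\lambda_j+\frac{c_s\sigma}{T_S},\ (1-c_s)\sigma,\ \max_i(1-c_i)\ln\bar r(i,i)\Big\},\\ C_V&=\sum_jT_a^j\hat\lambda_j+\sum_ic_iN_0^i\ln\bar r(i,i)+N_S\sigma+\ln\hat R,\end{aligned}\tag{3}$$

provided that $\lambda_0>0$.

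The family $\Lambda$ corresponds to $R(L)<1$, $T_S=\infty$ and a single group with $(N_a,T_a)=(1,0)$. In that case $C_V\ge C_{\rm sep}$. Indeed, (3) and (1) give

$$\gamma_i\tau+\rho_ih\le c_i\ln\bar r(i,i)\,(h-\tau/T_J^i)\le c_iN_0^i\ln\bar r(i,i).$$

Moreover $\sigma\le-\lambda_0$ and $N_S\le-L$. Cutting a walk into blocks of $L$ arcs therefore gives $H\le\ln\hat R+L\lambda_0\le\ln\hat R+N_S\sigma$.

### 2.5. Standard systems

**Definition 2.2.** Take a digraph with weights $w_{ij}\ge0$ and numbers $p_i\in\{0\}\cup[1,\infty)$. Its *standard system* is the scalar system with $\dot x=-\frac34x$ in every mode and $g_{i,j}(x)=e^{-w_{ij}/2-1/4}x$ at switchings. If $p_i\ge1$, then $g_{i,i}(x)=e^{1/4}x$, $N_0^i=p_i$ and $T_J^i=1$. If $p_i=0$, then $g_{i,i}(x)=e^{-1/2}x$, $N_0^i=-1$ and $T_J^i=\infty$.

For standard systems we take $\lambda_0=1/2$ unless stated otherwise. The weights and prizes are then the given ones. If some $p_i\ge1$, no larger $\lambda_0$ is possible. Formula (3) attains this rate with $L=1$, $c_s=0$, and $c_i=2$ or $0$ according as $p_i\ge1$ or $p_i=0$. It gives $C_V=\sum_ip_i+\min w_{ij}+\frac12$.

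### 2.6. Flows and spanning walks

Consider a digraph with lengths $\ell\ge0$ and distinct vertices $\mathsf s,\mathsf t$. For a nonnegative $\mathsf s$–$\mathsf t$ flow $y$ of value one, let $y^{\rm in}(U)$ be the flow entering $U$. Call $y$ *$\beta$-connected* if $y^{\rm in}(U)\ge\beta$ for every nonempty $U$ that avoids $\mathsf s$ and $\mathsf t$.

Let $\alpha$ be the least constant such that, in every digraph and for every $1$-connected $y$, some $\mathsf s$–$\mathsf t$ walk through all vertices has length at most $\alpha\,\ell\cdot y$. Köhne et al. (2020), building on Svensson et al. (2020), proved that $\alpha$ is finite. It is known that $\alpha\ge2$ (see Köhne et al., 2020) and that $\alpha\le15$ (Vygen, 2026, Section 5.2). See Hajiaghayi and Yun (2026) for subsequent work on the upper bound.

**Lemma 2.3.** If $y$ is $\beta$-connected and $\frac12<\beta\le1$, then some $\mathsf s$–$\mathsf t$ walk through all vertices has length at most $\alpha\,\ell\cdot y/(2\beta-1)$.

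Friggstad and Swamy (2019) proved this with a larger absolute constant in place of $\alpha$. The appendix obtains the present form from their argument and that of Köhne et al.

We also use the splitting-off theorem of Frank (1989) and Jackson (1988). In an Eulerian directed multigraph, the arcs at any vertex $z$ can be paired as $(u,z),(z,v)$, and each pair replaced by $(u,v)$, without changing the arc-connectivity between any two other vertices.

## 3. Main results

We first identify $C^*$ and give two ways of approaching it. We then show what prevents further progress.

### 3.1. The optimal constant

**Theorem 3.1.** For the family $\Lambda$,

$$C^*=\max_\omega\ \big[p(\omega)-w(\omega)\big],$$

where $\omega$ ranges over the walks of the jump graph.

*Proof.* Deleting a closed subwalk that reaches no new mode does not lower $p-w$, so the maximum exists. On any interval, $G_i\le p_i$ for visited modes and $G_i=0$ for the others. This proves "$\le$".

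Conversely, fix $\omega$ and a small $\epsilon>0$. Let $(\tau_i,h_i)$ attain $p_i$, with $h_i=0$ for the reverse type. Follow $\omega$ from time $0$, giving each repeated visit duration $\epsilon$ and no impulses.

The first visit to a mode of direct type lasts $\tau_i+3\epsilon$. It has $h_i$ equally spaced impulses in its interior, which span a time $\tau_i+\epsilon$ if $h_i\ge2$. Condition (1) for $j$ consecutive impulses is affine in $j$. It holds for $j=1$ and $j=h_i$, hence for all $j$ in between.

For a mode of reverse type, use no impulses. Choose the first visit so that the total activation time is within $O(\epsilon)$ of $\tau_i$ and strictly below $|N_0^i|T_J^i$.

After completing $\omega$, remain in its last mode. If that mode has reverse type and finite $T_J^i$, start impulses of period $T_J^i$ at once. The resulting pair belongs to $\Lambda$. On the interval occupied by $\omega$ it has $G=p(\omega)-w(\omega)-O(\epsilon)$. ∎

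### 3.2. Improving the bound with mode-dependent timer weights

Define the timers

$$\theta_k(t)=p_k-\sup_{0\le t'\le t}G_k(t,t')\ \in[0,p_k].$$

Each is constant while its mode is inactive, and $\theta_k(t)+G_k(t,t')\le\theta_k(t')$ for $t'\le t$. Multiplying a Lyapunov function by an exponential of timers is a standard device (Liberzon et al., 2014). We let the weight of every timer depend on the active mode:

$$W_i(x,\theta)=V_i(x)\exp\Big(b_i+\sum_ka_{ik}\theta_k\Big),\qquad b_i\ge0,\quad a_{ik}\in[0,1],\quad a_{ii}=1.\tag{4}$$

The first of the following conditions makes $W$ decay at rate $\lambda_0$, per unit of time and per event. The second confines the exponent to $[0,C]$:

$$b_j-b_i+\sum_kp_k(a_{jk}-a_{ik})^+\le w_{ij}\quad\big((i,j)\in\mathcal J_{\ne}\big),\qquad b_i+\sum_kp_ka_{ik}\le C\quad(i\in\mathcal I).\tag{5}$$

Let $C_{\rm LP}$ be the least $C$ for which such $a,b$ exist. It is the value of a linear program with $O(N^3)$ variables and constraints. The restriction $a\equiv1$ gives $C_{\rm sep}$.

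**Theorem 3.2.** For the family $\Lambda$ we have $C^*\le C_{\rm LP}$ and

$$C_{\rm sep}-C_{\rm LP}\ \ge\ \frac{C_{\rm sep}-C^*}{\alpha+2}\ \ge\ \frac{C_{\rm sep}-C^*}{17}.\tag{6}$$

The factor $1/(\alpha+2)$ cannot be replaced by any $\eta>1/\alpha$, even for standard systems. Both assertions also hold with $C_V$ in place of $C_{\rm sep}$, where (3) applies.

*Proof. Step 1: duality.* Add vertices $\mathsf s,\mathsf t$ and arcs $(\mathsf s,i),(i,\mathsf t)$ of weight $0$ for all modes $i$. Put $a_{\mathsf sk}=0$. For a unit flow $y$, let

$$F_k(a,y)=\sum_{(i,j):\,j\ne\mathsf t}y_{ij}(a_{jk}-a_{ik})^+,\qquad\chi_k(y)=\min_{k\in U\subseteq\mathcal I}y^{\rm in}(U)\le1 .$$

For fixed $a$, longest-path duality shows that the least $C$ in (5) is $\sup_y[\sum_kp_kF_k(a,y)-w\cdot y]$. Also,

$$F_k(a,y)=\int_0^1y^{\rm in}\big(\{j\in\mathcal I:a_{jk}>u\}\big)\,du\ \ge\ \chi_k(y),$$

with equality when the column $a_{\cdot k}$ is the indicator of a minimizing set. Each $F_k$ is linear in $y$, and it is continuous and convex in $a$, which ranges over a compact convex set. The minimax theorem gives

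$$C_{\rm LP}=\sup_y\Big[\sum_kp_k\chi_k(y)-w\cdot y\Big].\tag{7}$$

A walk defines a unit flow with $\chi_k=1$ at its modes. Hence $C_{\rm LP}\ge C^*$.

*Step 2: nonnegative lengths.* Let $\pi_i\ge0$ be the largest value of $-w(\omega)$ over walks starting at $i$. The lengths

$$\ell_{\mathsf si}=H-\pi_i,\qquad\ell_{ij}=w_{ij}+\pi_i-\pi_j,\qquad\ell_{i\mathsf t}=\pi_i$$

are nonnegative, and $\ell\cdot y=H+w\cdot y$ for every unit flow. Extending walks to $\mathsf s$ and $\mathsf t$, we obtain

$$C_{\rm sep}-C^*=\min_\omega\Big[\ell(\omega)+\sum_{k\notin\omega}p_k\Big],\qquad C_{\rm sep}-C_{\rm LP}=\inf_y\Big[\ell\cdot y+\sum_kp_k\big(1-\chi_k(y)\big)\Big].\tag{8}$$

*Step 3: rounding.* We use threshold rounding, as in Bienstock et al. (1993). By continuity it suffices to treat rational $y$. Put $\beta=(\alpha+1)/(\alpha+2)$ and $S=\{k:\chi_k(y)\ge\beta\}$.

Add a return arc $(\mathsf t,\mathsf s)$ with flow $1$, and multiply all flows by a common denominator $Q$. This gives an Eulerian multigraph. Every cut separating two vertices of $S\cup\{\mathsf s,\mathsf t\}$ has at least $\beta Q$ arcs in each direction, because its side without $\mathsf s$ contains either $\mathsf t$ or a member of $S$.

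Split off all other vertices. Give each new arc the total length of the two it replaces, and discard loops. Then delete the return arcs and divide by $Q$. The result is a $\beta$-connected flow on $S\cup\{\mathsf s,\mathsf t\}$, of length at most $\ell\cdot y$, whose arcs represent walks of the original graph.

By Lemma 2.3, some walk $\omega$ visits all of $S$ and satisfies

$$\ell(\omega)\le\frac{\alpha}{2\beta-1}\,\ell\cdot y=(\alpha+2)\,\ell\cdot y .$$

Each mode $k\notin\omega$ has $1-\chi_k(y)>1/(\alpha+2)$. Together with (8), this proves (6). Increasing $C_{\rm sep}$ to $C_V$ preserves (6).

*Step 4: sharpness.* Let $\eta>1/\alpha$. By the definition of $\alpha$, there is a digraph with terminals $i_0,i_1$ and a $1$-connected flow $y$ such that $\ell\cdot y<\eta A$. Here $A$ is the length of a shortest spanning $i_0$–$i_1$ walk.

Add new vertices $i_0',i_1'$ and arcs $(i_0',i_0),(i_1,i_1')$ of length $0$. Take the standard system with $w=\ell$ and all prizes equal to $\max\{1,A\}$. A walk that misses a mode forfeits at least $A$. A walk that misses none runs from $i_0'$ to $i_1'$. Hence $C_{\rm sep}-C^*=A$.

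Extend $y$ by one unit along $\mathsf s,i_0',i_0$ and along $i_1,i_1',\mathsf t$. Every set of modes that meets $\{i_0',i_0,i_1,i_1'\}$ is then entered by at least one unit. So is every other nonempty set, by $1$-connectedness. Thus all $\chi_k=1$, and (7) gives $C_{\rm sep}-C_{\rm LP}\le\ell\cdot y<\eta A$.

Here $C_V=C_{\rm sep}+\frac12$. Scaling $\ell$ by a large factor gives the assertion for $C_V$. ∎

### 3.3. Improving the bound with longer mode sequences

The next bound uses sequences of modes, as $R(L)$ does, but also records which chatter bounds they can exhaust. For $L\in\mathbb N$ define

$$C_L=\max\Big\{\sum_{k\in S}p_k-w(\omega):\ \omega\text{ a walk},\ S\text{ a set of at most }L\text{ of its modes}\Big\}.$$

**Theorem 3.3.** The number $C_L$ can be computed with $2^{O(L)}N^{O(1)}$ arithmetic operations. For the family $\Lambda$,

$$C_L\le C^*(\lambda_0)\le\lceil N/L\rceil\,C_L,\qquad\text{and}\qquad C^*(\lambda_0-C_L/L)\le C_L\ \text{ if }C_L<L\lambda_0 .$$

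*Proof.* The first inequality follows from Theorem 3.1. For the second, cut an optimal walk at the first visits of its $(L+1)$-th, $(2L+1)$-th, … distinct modes. There are at most $\lceil N/L\rceil$ pieces, each credited with at most $L$ prizes.

For the last inequality, cut $[t_0,t]$ at every $L$-th switching. On each piece at most $L$ of the $G_i$ are nonzero, so $G\le C_L$ there. Lowering $\lambda_0$ by $C_L/L$ lowers $G$ by at least $C_L$ on every piece but the last.

To compute $C_L$, list $S$ in order of first visit. The portions of $\omega$ before, between and after these visits can be taken of least weight, and those weights can be precomputed. It remains to find a best sequence of at most $L$ distinct vertices. Deterministic colour-coding does this within the stated bound (Alon et al., 1995). ∎

When $C^*\le10$, we can therefore keep the rate and obtain $C\le10\lceil N/L\rceil$, or give up $10/L$ in $\lambda_0$ and obtain $C\le10$.

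### 3.4. A lower bound for timer-dependent Lyapunov functions

Let $D$ be an acyclic multigraph with a source and a sink, in which every node lies on a source–sink path. Suppose that its arcs are coloured, with each colour used at most eight times. A source–sink path is *rainbow* if its colours are distinct. Define a standard system $\Sigma(D,M)$ as follows.

- Take $M$ copies of $D$, called cells, and identify the sink of each with the source of the next, cyclically. Every node becomes a mode. The $M$ identified nodes, called junctions, have prize $1$. The other nodes have prize $0$.
- For each colour in each cell, add a *wheel* of modes $z_0,\dots,z_7$. Each has prize $2$, and the transitions $z_l\to z_{l+1}$ have weight $1$. Indices are taken modulo $8$.
- Replace the $l$-th arc $(i,j)$ of that colour by a transition $i\to z_l$ of weight $9$ and a transition $z_{l-1}\to j$ of weight $0$.

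The jump graph is strongly connected. We can raise the number $N$ of modes at will, without changing $C^*$, by joining modes of prize $0$ to a junction with weight $0$ in both directions.

The wheel adapts a device of Noon and Bean (1993). Chaining cells to amplify a gap follows Björklund et al. (2004).

**Lemma 3.4.** If $D$ has no rainbow path, then $\Sigma(D,M)$ has $C^*\le10$. If it has one, then $C^*(\frac12-\epsilon)\ge M-3\epsilon N$ for $0\le\epsilon<\frac12$.

*Proof.* Consider an excursion that enters a wheel, makes $h$ transitions inside it and leaves. It collects at most $2\min\{h+1,8\}$ in wheel prizes and has weight $9+h$. Its net value is therefore at most $-|h-7|$. If $h=7$, it follows an arc of $D$, and its value is $0$ if the wheel was untouched and at most $-2$ otherwise.

Suppose there is no rainbow path. Between two consecutive junction visits, a walk crosses a cell from source to sink. Some excursion on the way has value at most $-1$, since otherwise the crossing would be a rainbow path. Complete excursions and junction prizes thus total at most $1$. An initial segment inside a wheel adds at most $9$, and an unfinished final excursion adds at most $0$. Theorem 3.1 gives $C^*\le10$.

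If there is a rainbow path, follow it through all cells in an arbitrarily short time, with $p_i$ impulses in each visited mode. This has value $M$ and uses at most $3N$ events. ∎

For a standard system, the $\theta_i$ are the usual ADT timers. Each drops by $1$ at an impulse of its mode and recovers at unit speed, up to $p_i$, while that mode is active.

A *timer Lyapunov function with rate loss $\epsilon\ge0$* is a family $W_i(x,\theta)$, defined for $\theta\in\prod_j[0,p_j]$, such that $\underline Kx^2\le W_i\le\bar Kx^2$ with $\underline K>0$, and

$$\begin{aligned}W_j(g_{i,j}(x),\theta)&\le e^{\epsilon-1/2}\,W_i(x,\theta)&&\text{for }(i,j)\in\mathcal J_{\ne},\\ W_i(g_{i,i}(x),\theta-\mathbf e_i)&\le e^{\epsilon-1/2}\,W_i(x,\theta)&&\text{for }\theta_i\ge1 .\end{aligned}\tag{9}$$

Here $\mathbf e_i$ is the $i$-th unit vector. The constant certified by $W$ is $C=\ln(\bar K/\underline K)$. We omit the flow condition, which only strengthens the lower bound.

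We say that $W$ has *complexity at most $k$* if, for each $i$ and $x$, the function $W_i(x,\cdot)$ is a nondecreasing function of one of the following:

- a polynomial in $\theta$ of degree at most $k/10$;
- a sum of fewer than $2^{k/2}-1$ products $\prod_j\varphi_j(\theta_j)$, with arbitrary real functions $\varphi_j$.

**Theorem 3.5.** For all integers $k\ge1$ and $N\ge44k$, there is a standard system with $N$ modes and $C^*\le10$ on which every timer Lyapunov function of complexity at most $k$ satisfies

$$C+3\epsilon N\ \ge\ \lfloor N/(44k)\rfloor .$$

*Proof.* The graph $D$ consists of two stages in series. Each stage reads bits $u_1,v_1,\dots,u_k,v_k$ and computes $\langle u,v\rangle$ modulo $2$. For $1\le l\le k$ and bits $a,b,b'$, it has the arcs

$$(l-1,a)\to(l,a,b)\ \text{ reading }u_l=b,\qquad(l,a,b)\to(l,a\oplus bb')\ \text{ reading }v_l=b'.$$

The first stage runs from $(0,0)$ to $(k,1)$ and the second from $(0,0)$ to $(k,0)$. Nodes on no such path are deleted.

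In the first stage, the colour of an arc is the variable it reads together with the value read. In the second stage, it is the variable together with the opposite value. There are at most $4k$ colours, each used at most eight times, so a cell has at most $12k+32k$ modes.

A rainbow path would read the same $(u,v)$ in both stages, which is impossible. Take $\Sigma(D,M)$ with $M=\lfloor N/(44k)\rfloor$, enlarged to $N$ modes. By Lemma 3.4, $C^*\le10$.

Consider a configuration at the source of a cell, with the timers of that source and of the cell's wheels full. Apply one impulse. Then cross the first stage on any input with $\langle u,v\rangle=1$, applying two impulses in each wheel mode visited. We reach the middle node $i$ with a state $x$ that does not depend on the input.

The timer vector is now $\theta(u,v)$, in which the wheels named by the input are empty and the cell's other wheels are full. Use this description to define $\theta(u,v)$ for all inputs. Each coordinate is an affine function of at most one bit.

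We claim that there are inputs with $\langle u,v\rangle=1$ and $\langle u',v'\rangle=0$ such that

$$W_i(x,\theta(u',v'))\le W_i(x,\theta(u,v)).\tag{10}$$

Suppose not, and let $P$ be the polynomial or sum underlying $W_i(x,\cdot)$. For a suitable constant $\zeta$, the $2^k\times2^k$ matrix $P(\theta(u,v))-\zeta$ then has the strict sign pattern $(-1)^{\langle u,v\rangle}$. Every real matrix with this sign pattern has rank at least $2^{k/2}$ (Forster, 2002).

However, each product $\prod_j\varphi_j(\theta_j)$ contributes rank at most one, as does $\zeta$. In the polynomial case, grouping by monomials in $u$ bounds the rank by $\sum_{j\le k/10}\binom kj\le2^{0.47k}$. Either way the rank is below $2^{k/2}$. This proves the claim.

Replace $\theta(u,v)$ by $\theta(u',v')$. No trajectory can make this replacement, but by (10) it does not increase $W$. All wheels needed to cross the second stage on input $(u',v')$ are now full. Cross it, again with two impulses per wheel mode.

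One cell takes $100k+1$ events, namely one junction impulse and $4k$ excursions of $25$ events each. Its net value is $1$. Start with all timers full and $x_0\ne0$, and cross all $M$ cells in this way. After $E=(100k+1)M\le3N$ events, we have $x^2=e^{M-E/2}x_0^2$. By (9) and (10),

$$\underline K\,e^{M-E/2}\le\bar K\,e^{(\epsilon-1/2)E}.$$

Hence $C\ge M-3\epsilon N$. ∎

Extracting a separating function at the middle node is in the spirit of interpolation arguments in proof complexity (Pudlák, 1997).

At the optimal rate, polynomials of degree $d\ge1$ in the timers, and their exponentials, thus certify no overshoot below $\exp(\frac12\lfloor N/(440d)\rfloor)$ on a system whose true overshoot is at most $e^5$. Certifying an overshoot independent of $N$ requires, in the worst case, degree $\Omega(N)$ or $2^{\Omega(N)}$ product terms.

The restriction on complexity is essential. The functions

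$$W_i(x,\theta)=x^2\exp\max_{\omega\text{ starting at }i}\big[\theta(\omega)-w(\omega)\big]$$

satisfy (9) with $\epsilon=0$ and $C=C^*$.

### 3.5. A lower bound for arbitrary algorithms

An *estimator* is a deterministic algorithm whose input is a standard system with integer data $p_i\le2$ and $w_{ij}\le9$. It returns rational numbers $\epsilon\in[0,\frac12)$ and $C\ge C^*(\frac12-\epsilon)$.

We use the exponential time hypothesis (ETH) in the following form: for some $\delta_0>0$, 3-SAT with $q$ clauses cannot be decided in time $O(2^{\delta_0q})$ (Impagliazzo et al., 2001).

**Theorem 3.6.**

(a) Suppose $\mathrm P\ne\mathrm{NP}$ and $0<\delta<1$. Every polynomial-time estimator has $C+3\epsilon N\ge N^{1-\delta}$ on infinitely many systems with $C^*\le10$.

(b) Suppose ETH. Let $L(N)$ be integer-valued and computable in time polynomial in $N$, with $\log_2N\le L(N)=o(N)$ and $L(N+1)\le2L(N)$. For every estimator with running time $2^{O(L(N))}$, there is $c>0$ such that $C+3\epsilon N\ge cN/L(N)$ on infinitely many systems with $C^*\le10$.

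*Proof.* Given a 3-SAT formula with $q$ clauses, we build $D$ as in the forbidden-pairs reduction of Gabow et al. (1976). Connect the following blocks in series.

- For each variable, take two parallel paths, one for each truth value. Each path has one arc with a private colour. It also has one arc for every literal occurrence that the value falsifies, coloured by that occurrence.
- For each clause, take parallel arcs coloured by its literal occurrences.

A rainbow path exists exactly when the formula is satisfiable. A cell has at most $\kappa q$ modes, for an absolute constant $\kappa$.

For $N\ge2\kappa q$, put $M=\lfloor N/(\kappa q)\rfloor\ge N/(2\kappa q)$ and enlarge $\Sigma(D,M)$ to $N$ modes. By Lemma 3.4, a satisfiable formula forces $C+3\epsilon N\ge M$, and an unsatisfiable one gives $C^*\le10$.

For (a), take $N=\lceil(2\kappa q)^{1/\delta}\rceil$, assuming without loss that $1/\delta$ is an integer. Then $M\ge N^{1-\delta}$. If (a) failed, the test $C+3\epsilon N\ge M$ would decide all large formulas in polynomial time.

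For (b), fix a small rational $\delta>0$ and take the least $N$ with $L(N)\ge\delta q$. For large $q$ we have $L(N)\le2\delta q$ and $2\kappa q\le N\le2^{2\delta q}$. Also $M\ge cN/L(N)$ with $c=\delta/(2\kappa)$. If (b) failed for this $c$, the same test would decide satisfiability in time $2^{O(\delta q)}$, with an implied constant independent of $\delta$. For small $\delta$ this contradicts ETH. ∎

Theorem 3.3 matches (b) up to a constant factor, both with $\epsilon=0$ and with $C\le10$.

### 3.6. Switching dwell times and activation times of groups

We now allow the additional constraints of Section 2.4. In this subsection, $C^*$ is the supremum of $G$ over the pairs that satisfy all the constraints.

**Theorem 3.7.** Let $0<\delta<1$. Consider scalar linear systems with $\bar N_0=T_S=1$ and group activation-time constraints, for which (3) attains the optimal value $\lambda_0=\frac12$ and gives $C_V\ge N^{1-\delta}$. It is NP-hard to distinguish those with $C^*=C_V$ from those with $C^*\le\frac72$.

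*Proof.* Take $M$ copies of the graph $D$ from the preceding proof. Join the sink of each to the source of the next, cyclically, by an arc called a link. Add a loop at the first source.

Every node and every arc becomes a mode. An arc $e=(i,j)$ gives the transitions $i\to e\to j$, both with $\ln\bar r=\frac12$. Impulses within modes have $\ln\bar r(i,i)=-1$ and $T_J^i=\infty$. The groups are as follows.

| Group | $\bar\lambda$ | $N_a$ | $T_a$ |
|---|---|---|---|
| all nodes | $-3$ | $1/2$ | $-1/2$ |
| the arcs of one colour in one copy | $0$ | $0$ | $1$ |
| one link | $1$ | $0$ | $1$ |
| the loop | $0$ | $1$ | $0$ |

With $L=1$, $c_s=2$ and $c_i=0$, formula (3) gives $\lambda_0=\frac12$ and $C_V=M+\frac52$. Alternating between the first source and the loop at integer times is admissible and has $G=0$ over each period. Hence no larger $\lambda_0$ is possible. Since $N=O(qM)$, some $M$ polynomial in $q$ gives $C_V\ge N^{1-\delta}$.

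Consider an interval of length $\Delta$, of which $t_{\rm node}$ is spent in nodes and $t_{\rm link}$ in links. The constraints give $n_\nu\le1+\Delta$ and $t_{\rm node}\ge(\Delta-1)/2$. Therefore

$$G\le n_\nu+\tfrac12\Delta-3t_{\rm node}+t_{\rm link}\le\tfrac52+t_{\rm link}.\tag{11}$$

Suppose the formula is satisfiable. Follow a rainbow path through every copy and link, switching at integer times and using no other impulses. Then rest at the first source. This signal is admissible. Take the interval that starts just before the first switching and ends at the last. In the limit, (11) is an equality with $t_{\rm link}=M$. Thus $C^*=C_V$.

Suppose it is unsatisfiable. A signal that visits two different links must cross a whole copy. Switchings are at least one time unit apart, and each colour is available for one time unit in total. The crossing would therefore be a rainbow path, which does not exist. Hence $t_{\rm link}\le1$, and (11) gives $C^*\le\frac72$. ∎

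Unless $\mathrm P=\mathrm{NP}$, every valid polynomial-time bound at the optimal rate is therefore at least $C_V$ on some of these systems whose true overshoot is at most $e^{7/4}<6$. In particular, Theorem 3.2 has no polynomial-time analogue under the full set of constraints.

## 4. Example

Take $M\ge2$ clusters, each a directed cycle of $r\ge2$ modes with prizes $1$ and weights $0$. Join each cluster to the next, cyclically, by one transition of weight $\bar w\in[0,r]$, and consider the standard system.

A walk that meets $j$ clusters has value at most $jr-(j-1)\bar w$, and this is attained. Theorem 3.1 gives

$$C^*=r+(M-1)(r-\bar w).$$

In (4), take $b=0$. Put $a_{ik}=1$ when $i$ and $k$ lie in the same cluster, and $a_{ik}=1-\bar w/r$ otherwise. Then (5) holds with $C=C^*$, so the linear program is exact.

In contrast, every choice of $L$, $c_s$ and $c_i$ that attains the optimal rate in (3) has $C_V\ge Mr$. For $M=25$ and $r=\bar w=4$, the overshoot bound falls from at least $e^{50}$ to the exact value $e^2$.

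## 5. Conclusions

When only the impulses within modes have timing constraints, the best constant in the Lyapunov estimate is given by a routing problem on the jump graph. Mode-dependent timer weights remove a universal fraction of the conservatism of the VMH constant. Removing nearly all of it requires, in the worst case, timer Lyapunov functions of linear degree or with exponentially many product terms, even for scalar systems. With switching and activation-time constraints as well, it is NP-hard to tell whether the VMH constant can be lowered at all.

Two questions remain open. We have located the reciprocal of the worst-case fraction only within $[\alpha,\alpha+2]$. We also do not know whether timer functions of degree $d$ can always attain the order $N/d$ in Theorem 3.5.

## Appendix A. Proof of Lemma 2.3

The two-path argument below is due to Köhne et al. (2020, Lemmas 11 and 12). Friggstad and Swamy (2019, Lemma 3.5) proved the corresponding estimate for $\beta<1$. We integrate it over $\beta$.

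Insert all missing arcs, with lengths exceeding the claimed bound, so that a walk meeting the bound cannot use them. Let $\phi(u)$ be the least length of a $u$-connected unit flow. This function is finite, continuous, convex and piecewise linear on $[0,1]$. We show that

$$(u-\tfrac12)\,\phi'(u)\le\phi(u)\tag{12}$$

at every point of differentiability in $(\frac12,1)$. It follows that $\phi(u)/(2u-1)$ is nonincreasing. Hence $\phi(1)\le\ell\cdot y/(2\beta-1)$, and the definition of $\alpha$ gives the lemma.

Fix such a $u$ and an optimal flow $y^*$. The dual program maximizes $\pi_{\mathsf t}-\pi_{\mathsf s}+uZ$, where $Z=\sum_Uz_U$, subject to $z\ge0$ and

$$\pi_j-\pi_i+\sum_{U:\,i\notin U,\ j\in U}z_U\le\ell_{ij}.\tag{13}$$

Every optimal solution has $Z=\phi'(u)$. With $\pi$ and $Z$ fixed, choose one that maximizes $\sum_Uz_U|U|^2$. Any two sets in its support $\mathcal L$ are nested or disjoint. Otherwise, moving weight from them to their union and intersection would preserve (13) and increase that sum.

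From now on use only arcs in the support of $y^*$. By complementary slackness, (13) is an equality on these arcs, and every $U\in\mathcal L$ has inflow and outflow exactly $u$.

*Claim.* Let $e$ enter and $e'$ leave a set $U\in\mathcal L$. They can be joined inside $U$ so that the resulting walk, including $e$, enters each member of $\mathcal L$ contained in $U$ at most once.

Let $U'$ be the set reachable inside $U$ from the head of $e$. Its outflow is at least $u$, and every arc leaving $U'$ also leaves $U$. So all arcs leaving $U$, including $e'$, start in $U'$, and $e$ can be joined to $e'$ inside $U$. Now contract the maximal members of $\mathcal L$ properly contained in $U$. Take a simple connecting path, and expand the contracted sets by induction on their size. This proves the claim.

Next contract the maximal members of $\mathcal L$ in the whole graph. None of them separates $\mathsf s$ from $\mathsf t$, since only $u<1$ units of flow enter it. By Menger's theorem, there are two $\mathsf s$–$\mathsf t$ paths that share no contracted vertex. Expand them by the claim. Together they enter each member of $\mathcal L$ at most once.

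Summing (13) along both paths, and using $\ell\ge0$, gives $0\le2(\pi_{\mathsf t}-\pi_{\mathsf s})+Z$. Therefore

$$\phi(u)=\pi_{\mathsf t}-\pi_{\mathsf s}+uZ\ge(u-\tfrac12)Z,$$

which is (12). ∎
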